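# Non-monotone weighted least squares and the minimax bias of residual-based regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Most high-breakdown regression estimators minimize a criterion that depends only on the residuals. The classical theory of their maximum bias assumes that the criterion never decreases when the absolute residuals grow. The weighted squared residual of Zuo and Zuo violates this assumption: it rises, peaks and falls back. We study what can be gained by dropping monotonicity, in the linear model with centered Gaussian covariates, no intercept, and a fraction $\varepsilon$ of arbitrary outliers.

For every bounded continuous loss whose model risk has a well separated, nondegenerate minimum, we find the exact leading term of the maximum bias as $\varepsilon\to0$. It is governed by the lower oscillation of the loss rather than by its range. Under normal errors, a scale equivariant estimator strictly beats the minimax bias of Yohai and Zamar at any given $\varepsilon<1/2$. Under the same errors, every smooth bounded monotone loss can be improved in efficiency and in the leading bias term at once. As the efficiency tends to one, that term can be cut by more than a quarter.

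For a known symmetric, unimodal, continuous and piecewise smooth error density, we also find the minimax order over all lower semicontinuous criteria of the residual distribution. It is $\sqrt{\varepsilon}$ if the density has no convex kink. If it has one, the order is $\sqrt{\varepsilon/\log(1/\varepsilon)}$, which no monotone criterion attains.

**Key words and phrases:** weighted least squares, maximum bias, contamination sensitivity, efficiency, bounded lower oscillation.

**Running title:** Non-monotone losses.

## 1 Introduction

Consider observations from the linear model
$$y_i=x_i^\top\beta_0+e_i,\qquad i=1,\dots,n,$$
with $\beta_0\in\mathbb R^p$ unknown, and write $r_i(\beta)=y_i-x_i^\top\beta$ for the residuals. Least squares minimizes $\sum_i r_i^2(\beta)$, and one outlier can carry it arbitrarily far. The usual remedies keep the residuals and change the way they are combined. They include M-estimators [10], least median and least trimmed squares [13], S-estimators [14], MM-estimators [15] and generalized S-estimators [4].

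Zuo and Zuo [18] proposed to minimize
$$\sum_{i=1}^n w\big(r_i^2(\beta)/c^*\big)\,r_i^2(\beta),\tag{1}$$
where $c^*$ is a scale and the smooth weight $w$ equals one up to a cutoff and then decays. A redescending M-estimator has a non-monotone score, but its loss still increases with $|r|$. In (1) the loss itself is non-monotone: a very large residual costs less than a moderately large one.

Is this an advantage? The breakdown point and the efficiency cannot tell, because monotone losses already combine the best breakdown point with efficiency as close to one as desired [15]. The finer measure is the maximum bias caused by a fraction $\varepsilon$ of outliers.

Martin, Yohai and Zamar [12] showed that a least quantile of squares (LQS) estimator has minimax bias among M-estimators. Yohai and Zamar [16] extended this to all "residual admissible" estimators. They later showed that the bias in this class is at best of order $\sqrt\varepsilon$, and found the losses with the best trade-off between efficiency and bias [17]. Berrendero and Zamar [1] computed bias curves for more general designs. All this work assumes monotonicity in the absolute residuals.

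Estimators that examine the covariates directly can reach bias of order $\varepsilon$ [8, 11]. For general lower bounds see [9], and for recent results with uncontaminated covariates see [5]. These works leave open how much can be achieved by a criterion of the residuals alone.

We answer this question for Gaussian covariates and, as in [12, 16], a model without intercept.

* **Exact sensitivity.** For a bounded continuous loss satisfying condition A1 below, we compute the limit of the maximum bias divided by $\sqrt\varepsilon$ (Theorem 3.1).
* **The classical optima can be beaten.** Under normal errors, the optimal losses of [17] are dominated (Theorem 3.2), and the LQS bound of [16] is beaten at every $\varepsilon<1/2$ (Theorem 4.1).
* **The minimax order.** For the error densities of condition A2, we determine the best order of bias over all lower semicontinuous criteria (Theorem 4.2). It is $\sqrt\varepsilon$ for normal errors, and strictly smaller for errors such as the triangular.

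The mechanism is simple. A monotone loss is best attacked by outliers of huge leverage that lie on a wrong hyperplane. They cost nothing at that hyperplane and the maximum at every competitor. If the loss comes down again, the outliers must instead stay on its hump at all competitors simultaneously. Residuals are linear in $\beta$, and this limits how well they can do so.

Section 2 defines the criteria and their maximum bias. Section 3 treats weighted least squares with a general loss. Section 4 contains the minimax results, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 A class of residual criteria

### 2.1 Losses and weight functions

A *loss* is a bounded function $\rho:\mathbb R\to\mathbb R$. The choice $\rho(r)=w(r^2/c^*)r^2$ gives (1). A loss is *monotone* if it is even and nondecreasing in $|r|$. Put $\operatorname{osc}\rho=\sup\rho-\inf\rho$ and
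$$\|\rho\|_*=\sup_I\,\sup_{u\in I}\Big\{\frac1{|I|}\int_I\rho(r)\,dr-\rho(u)\Big\},$$
where $I$ ranges over compact intervals of positive length. This is the bounded lower oscillation (BLO) norm of Coifman and Rochberg [2]. It has the following elementary properties.

**P1** It suffices to let $u$ be an endpoint of $I$, as one sees by splitting $I$ at $u$.

**P2** The norm is subadditive and unchanged by affine changes of the argument. It is not increased by convolution with a probability density, nor by applying a nondecreasing 1-Lipschitz function to $\rho$.

**P3** We have $\|\rho\|_*\le\operatorname{osc}\rho$, with equality for monotone $\rho$. The unbounded function $-\log|r|$ has norm at most 2.

For a probability measure $\pi$ on $[-1,1]$ define
$$\Omega_\pi(\rho)=\sup_{u,v\in\mathbb R}\Big\{\int\rho\big(\tau u+(1-\tau)v\big)\,\pi(d\tau)-\rho(u)\Big\},\qquad
\Theta(\rho)=\inf_\pi\frac{\Omega_\pi(\rho)}{\int(1-\tau^2)\,\pi(d\tau)},$$
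the infimum being over those $\pi$ for which the denominator is positive. The functional $\Omega_\pi$ is also subadditive, invariant under affine changes of the argument, and not increased by convolution with a probability density.

Two choices of $\pi$ recur. For the point mass $\delta_0$ we have $\Omega_{\delta_0}(\rho)=\operatorname{osc}\rho$. For the uniform law $\pi_0$ on $[-1/2,1]$, P1 gives
$$\Omega_{\pi_0}(\rho)=\|\rho\|_*,\qquad\int(1-\tau^2)\,\pi_0(d\tau)=\tfrac34.\tag{2}$$

### 2.2 Estimators and their maximum bias

Under the model distribution $P_0$, we have $y=x^\top\beta_0+e$, where $x\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, and $e$ is independent of $x$ with density $f$. The data follow $P=(1-\varepsilon)P_0+\varepsilon Q$, where $0<\varepsilon<1/2$ and $Q$ is any law of $(x,y)$. Write $\bar\varepsilon=\varepsilon/(1-\varepsilon)$, and let $F_\beta$ be the law of $y-x^\top\beta$ under $P$.

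A *criterion* is any map $J$ from probability laws on $\mathbb R$ to $[-\infty,\infty]$. Its estimator $T_J(P)$ is the set of minimizers of $\beta\mapsto J(F_\beta)$. Every such estimator is regression and affine equivariant, so we take $\beta_0=0$ and $\Sigma=I_p$. The *maximum bias* is
$$B_J(\varepsilon)=\sup_Q\ \sup_{\beta\in T_J(P)}\|\beta\|,$$
taken to be infinite if $T_J(P)$ is empty for some $Q$. For $J(F)=\int\rho\,dF$ we write $B_\rho$.

Let $Z$ be standard normal with density $\phi$, and let $\nu_t$ be the law of $e+tZ$. The clean data contribute $(1-\varepsilon)\nu_{\|\beta\|}$ to $F_\beta$.

All our lower bounds use one family of contaminations. Fix a unit vector $\xi$. For $b>0$ and a random pair $(u,v)$, let $Q[u,v;b]$ be the law of $(x,y)=((v-u)\xi/b,\;v)$. The residual of such an outlier at $\beta$ is
$$\tau u+(1-\tau)v,\qquad\tau=\xi^\top\beta/b.\tag{3}$$

**P4** If $a<b$ and, for some $Q$, $J(F_{b\xi})\le J(F_\beta)$ whenever $\|\beta\|\le a$, then $B_J(\varepsilon)\ge a$. Indeed, if that ball contains a minimizer, then $b\xi$ is a minimizer too.

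A criterion is *monotone* if $J(F)\le J(G)$ whenever $F(|r|>q)\le G(|r|>q)$ for all $q\ge0$. Monotone losses, S-scales, quantiles of $|r|$ and trimmed sums of squares give monotone criteria. Put
$$K(b)=\max_{q\ge0}\{\nu_b(|r|>q)-\nu_0(|r|>q)\},\qquad b_*(\varepsilon)=\sup\{b:K(b)\le\bar\varepsilon\}.$$
The benchmark is the following form of the theorem of Yohai and Zamar [16].

**Proposition 2.1** Let $f$ be even and nonincreasing on $[0,\infty)$. Every monotone criterion has $B_J(\varepsilon)\ge b_*(\varepsilon)$.

**Proof:** Let $0<a<b$ with $K(b)\le\bar\varepsilon$. Use $Q[0,v;b]$, where $v>0$ satisfies
$$\Pr\{(1-a/b)v>q\}=\min\{1,\nu_b(|r|>q)/\bar\varepsilon\}.$$
Symmetry and unimodality give $\nu_t(|r|>q)\ge\nu_0(|r|>q)$. Hence, for $\|\beta\|\le a$,
$$\frac{F_\beta(|r|>q)}{1-\varepsilon}\ge\nu_0(|r|>q)+\min\{\bar\varepsilon,\nu_b(|r|>q)\}\ge\nu_b(|r|>q)=\frac{F_{b\xi}(|r|>q)}{1-\varepsilon}.$$
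Now apply P4. $\square$

For normal errors a suitable LQS estimator attains $b_*(\varepsilon)$ [12, 16].

## 3 Properties of the weighted least squares estimator

### 3.1 Existence and contamination sensitivity

For a loss $\rho$, let $g(t)=\int\rho\,d\nu_t$ be the model risk at distance $t$ from the truth. We need the following assumption.

**A1:** The loss $\rho$ is bounded and continuous, $g(t)=g(0)+\kappa t^2+o(t^2)$ as $t\to0$ for some $\kappa>0$, and $\inf_{t\ge a}g(t)>g(0)$ for every $a>0$.

The classical argument compares a minimizer with the true parameter. We compare it with a random point on the line through both.

**Lemma 3.1** Let $\rho$ be bounded and continuous, let $\beta$ minimize $\int\rho\,dF_\beta$, and put $b=\|\beta\|$. For every $\pi$,
$$g(b)-\int g(|\tau|b)\,\pi(d\tau)\le\bar\varepsilon\,\Omega_\pi(\rho).$$

**Proof:** Average the inequality $\int\rho\,dF_\beta\le\int\rho\,dF_{\tau\beta}$ over $\tau\sim\pi$. An outlier with residual $u$ at $\beta$ and residual $v$ at $0$ has residual $\tau u+(1-\tau)v$ at $\tau\beta$. $\square$

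**Theorem 3.1** Assume A1. For all small $\varepsilon$ a minimizer exists for every $Q$, and
$$\gamma(\rho):=\lim_{\varepsilon\to0}\frac{B_\rho(\varepsilon)}{\sqrt\varepsilon}=\sqrt{\frac{\Theta(\rho)}{\kappa}}.$$
Moreover $\frac1{48}\|\rho\|_*\le\Theta(\rho)\le\frac43\|\rho\|_*$, and $\Theta(\rho)=\operatorname{osc}\rho$ if $\rho$ is monotone.

**Proof:** See the Appendix. $\square$

Following [17], we call $\gamma(\rho)$ the *contamination sensitivity*. It does not depend on $p$. The monotone case of the formula is known [12, 17].

### 3.2 Efficiency

Let the errors be standard normal. Call a loss *regular* if it is even, has a Lipschitz derivative and satisfies A1. With $\psi=\rho'/2$ we then have $\kappa=E[Z\psi(Z)]$, and the usual asymptotic efficiency relative to least squares is
$$\operatorname{eff}(\rho)=\frac{(E[Z\psi(Z)])^2}{E[\psi^2(Z)]}.$$
Let $\gamma_{\rm all}(\omega)$ be the infimum of $\gamma(\rho)$ over regular losses with efficiency at least $1-\omega$. Let $\gamma_{\rm mon}(\omega)$ be the same infimum over monotone regular losses.

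**Theorem 3.2** Let the errors be standard normal.

(i) For every monotone regular loss $\rho$ there is a regular loss $\tilde\rho$ with $\operatorname{eff}(\tilde\rho)>\operatorname{eff}(\rho)$ and $\gamma(\tilde\rho)<\gamma(\rho)$.

(ii) We have
$$\limsup_{\omega\to0}\frac{\gamma_{\rm all}(\omega)}{\gamma_{\rm mon}(\omega)}\le\sqrt{\frac8{15}}<0.731 .$$
This bound is achieved by smooth losses whose weight equals one on a central interval, as in (1).

**Proof:** See the Appendix. $\square$

**Remarks 3.1** Part (i) applies to the optimal losses of [17], whose scores are proportional to $\operatorname{sgn}(r)(|r|-a/\phi(r))_+$. Thus the best monotone trade-off is beaten at each efficiency level.

### 3.3 Equivariance and robustness

In [18] the scale $c^*$ is the median of the $y_i^2$. It changes when a linear function of $x$ is added to $y$, so we do not rely on the equivariance and breakdown statements made there. We use a residual scale instead, as MM-estimation does [15].

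Let $\operatorname{Med}(F)$ be the lower median of $|r|$ under $F$. Put $m=\inf_\beta\operatorname{Med}(F_\beta)$ and $\hat\sigma=m/q_0$, where $q_0$ is the median of $|Z|$. When $m>0$, define
$$T_{wls}(P)=\arg\min\Big\{\int\rho(r/\hat\sigma)\,F_\beta(dr):\ \operatorname{Med}(F_\beta)\le2m\Big\}.$$

**Theorem 3.3** Let $\rho$ be regular, and let the errors be normal with unknown scale $\sigma$. Then $T_{wls}$ is regression, scale and affine equivariant. Its maximum bias is finite for every $\varepsilon<1/2$, and is at most $(\gamma(\rho)+o(1))\,\sigma\sqrt\varepsilon$ as $\varepsilon\to0$.

**Proof:** See the Appendix. $\square$

The reductions of sensitivity in Theorem 3.2 are therefore compatible with full equivariance and breakdown point $1/2$.

## 4 The minimax bias

### 4.1 Every contamination level

The next result needs neither a small $\varepsilon$ nor a known scale.

**Theorem 4.1** Let the errors be normal and fix $\varepsilon\in(0,1/2)$. There are a smooth, even, bounded loss $\rho$ and a number $\alpha$, both depending only on $\varepsilon$, such that the criterion
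$$S(F)=\inf\Big\{s>0:\int\rho(r/s)\,F(dr)\le\alpha\Big\}$$
gives a regression, scale and affine equivariant estimator with $B_S(\varepsilon)<b_*(\varepsilon)$ in every dimension.

**Proof:** See the Appendix. $\square$

### 4.2 The best order over all criteria

How far can one go below $b_*(\varepsilon)$? We allow every criterion that is lower semicontinuous under weak convergence. It need not be additive, smooth or monotone, and it may depend on $f$ and $\varepsilon$. Let $\mathcal B(\varepsilon)$ be the infimum of $B_J(\varepsilon)$ over this class.

**A2:** The density $f$ is even, continuous and nonincreasing on $[0,\infty)$. Its distributional second derivative is
$$f''=h(r)\,dr+\sum_{i=1}^Na_i\delta_{z_i},\qquad |h(r)|\le\frac{C}{1+r^2},$$
with $N\ge0$ distinct points $z_i$. A point $z_i$ with $a_i>0$ is called a *convex kink*.

**Theorem 4.2** Assume A2. As $\varepsilon\to0$,
$$\mathcal B(\varepsilon)\asymp\begin{cases}\sqrt\varepsilon,&\text{if $f$ has no convex kink,}\\[1ex]\sqrt{\varepsilon/\log(1/\varepsilon)},&\text{if $f$ has a convex kink,}\end{cases}$$
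with constants depending only on $f$. The order is attained by $J(F)=\int\rho\,dF$ for a bounded continuous even loss, which in the second case depends on $f$ and $\varepsilon$. Over monotone criteria the best order is $\sqrt\varepsilon$ in both cases.

**Proof:** See the Appendix. $\square$

The lower bound needs a new argument, since we know nothing about how $J$ ranks two residual laws. We construct a compact class of laws with the following property. Any member can be made the residual law of a wrong fit, while all nearly correct fits also have their residual laws in the class. The member that $J$ likes best then defeats $J$.

Write $V_I$ for the uniform density on an interval $I$, and $cI$ for the concentric interval $c$ times as long.

**Lemma 4.1** Let $b>0$. Let $I_j$ be countably many compact intervals, and let $\lambda_j>0$ satisfy $3\sum_j\lambda_j\le\bar\varepsilon$. Suppose that for each $t\in[0,b/5]$ the density of $\nu_b-\nu_t$ can be written as $\sum_jD_{j,t}$, where
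$$D_{j,t}=0\ \text{ off } I_j,\qquad\int D_{j,t}=0,\qquad D_{j,t}\le\lambda_jV_{I_j}.$$
Then $B_J(\varepsilon)\ge b/5$ for every lower semicontinuous criterion $J$.

**Proof:** Increase one $\lambda_j$ so that the numbers $m_j=3\lambda_j/\bar\varepsilon$ sum to one. The class
$$\mathcal C=\Big\{(1-\varepsilon)\nu_b+\varepsilon\sum_jm_jG_j:\ G_j\text{ a probability law on }3I_j\Big\}$$
is weakly compact, being a continuous image of a product of compact sets. Let $F^*$ minimize $J$ on $\mathcal C$, with components $G_j^*$.

Choose $j$ with probability $m_j$. Then draw independently $u\sim G_j^*$ and $v$ uniform on $2I_j$, and contaminate with $Q[u,v;b]$. By (3), $F_{b\xi}=F^*$.

Now let $t=\|\beta\|\le b/5$, so that $|\tau|\le1/5$. Let $G_{j,\beta}$ be the law of (3) given $j$, and write $I_j=[c-\ell,c+\ell]$. Given $u$, the residual (3) is uniform on an interval whose center is within $3\ell/5$ of $c$ and whose half-length lies in $[8\ell/5,12\ell/5]$. This interval contains $I_j$ and is contained in $3I_j$. Hence $G_{j,\beta}$ is carried by $3I_j$ and has density at least $V_{I_j}/3$.

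It follows that $G_{j,\beta}-D_{j,t}/(3\lambda_j)$ is a probability law on $3I_j$. Since $\varepsilon m_j/(3\lambda_j)=1-\varepsilon$,
$$F_\beta=(1-\varepsilon)\nu_t+\varepsilon\sum_jm_jG_{j,\beta}=(1-\varepsilon)\nu_b+\varepsilon\sum_jm_j\Big(G_{j,\beta}-\frac{D_{j,t}}{3\lambda_j}\Big)\in\mathcal C .$$
Thus $J(F_\beta)\ge J(F^*)=J(F_{b\xi})$, and P4 applies. $\square$

**Remarks 4.1** The $D_{j,t}$ are one-sided versions of Hardy space atoms [3]. They satisfy $\int\rho D_{j,t}\le\lambda_j\|\rho\|_*$, which explains why Lemmas 3.1 and 4.1 give matching orders. Semicontinuity is used only to ensure that $F^*$ exists.

## 5 Examples and comparison

**Example 1 (A hump with small lower oscillation).** Let
$$\varrho(r)=\begin{cases}r^2,&|r|\le1,\\ 3/5,&1<|r|\le11/10,\\ 2/5,&|r|>11/10.\end{cases}$$
Any monotone loss equal to $r^2$ on $[-1,1]$ has norm at least one. In contrast,
$$\|\varrho\|_*\le2/5.\tag{4}$$
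By P1 and symmetry, we must show that $\varrho-\varrho(u)-2/5$ has nonpositive integral over every interval with endpoint $u\ge0$.

If $1<u\le11/10$, the integrand is nonpositive.

If $u>11/10$, the integrand is $\varrho-4/5$. It is positive only on two humps, each of area less than $1/50$. Before reaching the first hump, the interval crosses $(1,11/10]$, which contributes $-1/50$. Before reaching the second, it crosses $[-1/2,1/2]$, which contributes less than $-1/2$.

If $0\le u\le1$, the integrand is negative on $[-u,u]$, so it suffices to consider intervals $[u,z]$ with $z>u$. As a function of $z$, the integral is convex on $[u,1]$, linear on $[1,11/10]$ and nonincreasing afterwards. At $z=1$ it equals
$$(1-u)\Big\{\frac{1+u-2u^2}{3}-\frac25\Big\}\le-\frac{1-u}{40}.$$
At $z=11/10$ it is at most
$$-\frac{1-u}{40}+\frac{1/5-u^2}{10}=-\frac{4u^2-u+1/5}{40}<0 .$$
This proves (4).

**Example 2 (The loss must not fall too far).** With cutoff $c$ and steepness $k$, the loss of [18] tends to $2kcc^*/(e^k-1)$ at infinity. Take standard normal errors and $\beta_0=0$, so that $c^*\approx0.455$, and let $k=5$ and $c=10$. The limit is about $0.31$, whereas
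$$g(0)\ge E[Z^2;\,Z^2\le cc^*]\approx0.79 .$$
Distant fits are then preferred to the true one, even without outliers. Condition A1 excludes such tunings.

**Example 3 (Standard error laws).** The following densities satisfy A2, and Theorem 4.2 gives the best orders of bias.

| Error density | Kinks | Monotone criteria | All lower semicontinuous criteria |
|---|---|---|---|
| Normal, logistic, Student | none | $\sqrt\varepsilon$ | $\sqrt\varepsilon$ |
| Laplace | concave only | $\sqrt\varepsilon$ | $\sqrt\varepsilon$ |
| Triangular, Epanechnikov | convex at the endpoints | $\sqrt\varepsilon$ | $\sqrt{\varepsilon/\log(1/\varepsilon)}$ |

## 6 Concluding remarks

The monotonicity assumption in the minimax bias theory of regression has a real cost. A loss shaped like that of Zuo and Zuo, if it descends suitably, improves on the optimal monotone procedures. For some error laws it even improves the order of the bias. At the normal model it can improve only the constant, and the same limit holds for every lower semicontinuous criterion of the residual distribution.

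We have not determined the best constant at the normal model. The gains certified in Theorems 3.2(i) and 4.1 are small and were not optimized. All results concern global minimizers at the population level, and we make no claim that gradient methods find them.

## Appendix

### Proof of Theorem 3.1

Write $M(\beta)=\int\rho\,dF_\beta$. This function is continuous, and
$$M(\beta)-M(0)\ge(1-\varepsilon)\{g(\|\beta\|)-g(0)\}-\varepsilon\operatorname{osc}\rho .\tag{5}$$
By A1, minimizers therefore exist for small $\varepsilon$, and they tend to zero uniformly in $Q$.

*Upper bound.* For a minimizer of norm $b$ and a fixed $\pi$, Lemma 3.1 reads
$$\kappa b^2\int(1-\tau^2)\,\pi(d\tau)+o(b^2)\le\bar\varepsilon\,\Omega_\pi(\rho).$$
Hence $\limsup B_\rho^2(\varepsilon)/\varepsilon\le\Theta(\rho)/\kappa$.

*Lower bound.* Suppose that $0<a<1$, $\theta>0$, and a random pair $(u,v)$ satisfies
$$E\rho(\tau u+(1-\tau)v)-E\rho(u)\ge\theta(1-\tau^2)\qquad\text{for }|\tau|\le a.\tag{6}$$
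Take $0<\theta'<\theta$ and $b^2=\theta'\varepsilon/\kappa$, and use $Q[u,v;b]$. If $\|\beta\|\le ab$, then $|\tau|\le\|\beta\|/b\le a$, and uniformly in such $\beta$,
$$M(\beta)-M(b\xi)\ge\varepsilon\theta(1-\tau^2)-\kappa b^2(1-\tau^2)-o(\varepsilon)\ge\varepsilon(\theta-\theta')(1-a^2)-o(\varepsilon).$$
This is positive for small $\varepsilon$. By P4, and letting $\theta'\uparrow\theta$,
$$\liminf_{\varepsilon\to0}B_\rho^2(\varepsilon)/\varepsilon\ge a^2\theta/\kappa.\tag{7}$$

Now let $0<\theta<\Theta(\rho)$ and $0<a<1$. Consider
$$L(\pi,\mu)=\iint\{\rho(\tau u+(1-\tau)v)-\rho(u)-\theta(1-\tau^2)\}\,\pi(d\tau)\,\mu(du,dv),$$
where $\pi$ is a law on $[-a,a]$ and $\mu$ is a finitely supported law on $\mathbb R^2$. By the definition of $\Theta$,
$$\min_\pi\sup_\mu L\ge(\Theta(\rho)-\theta)(1-a^2)>0 .$$
The function $L$ is bilinear on a product of convex sets. It is continuous in $\pi$, which ranges over a compact set. The minimax theorem [6] therefore gives $\sup_\mu\min_\pi L>0$, so some $\mu$ satisfies (6). Letting $a\uparrow1$ and $\theta\uparrow\Theta(\rho)$ in (7) proves the formula for $\gamma(\rho)$.

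*Comparison with $\|\rho\|_*$.* The upper bound on $\Theta$ follows from (2). For the lower bound, take $\frac23\|\rho\|_*<\lambda<\|\rho\|_*$. By P1 there are $u$ and $\ell\ne0$ such that $A_1\ge\rho(u)+\lambda$, where $A_s$ denotes the average of $\rho$ between $u$ and $u+s\ell$.

On that interval $\rho\ge A_s-\|\rho\|_*$. For $1\le s\le5/3$ this gives
$$sA_s\ge A_1+(s-1)(A_s-\|\rho\|_*),\qquad\text{so}\qquad A_s\ge A_1-\tfrac23\|\rho\|_* .$$
Let $v$ be uniform between $u$ and $u+4\ell/3$. For $|\tau|\le1/4$, the residual (3) is uniform between $u$ and $u+s\ell$ with $s=\frac43(1-\tau)\in[1,5/3]$. Thus (6) holds with $a=1/4$ and $\theta=\lambda-\frac23\|\rho\|_*$. Letting $\lambda\uparrow\|\rho\|_*$ in (7) yields $\Theta(\rho)\ge\|\rho\|_*/48$.

*Monotone losses.* The choice $\pi=\delta_0$ gives $\Theta(\rho)\le\operatorname{osc}\rho$. Taking $u=0$ and $v\to\infty$ gives
$$\Omega_\pi(\rho)\ge\pi(\tau\ne1)\operatorname{osc}\rho\ge\operatorname{osc}\rho\int(1-\tau^2)\,\pi(d\tau).\qquad\square$$

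### Proof of Theorem 3.2

Put $G(s)=E\rho(sZ)$, so that $g(t)=G(\sqrt{1+t^2})$.

**(i)** Normalize so that $\rho(0)=0$ and $\sup\rho=1$. Then $\Theta(\rho)=1$. Let $L$ be a Lipschitz constant of $\rho'$. Since $\rho\ge0$, we have $\rho'^2\le2L\rho$, and hence
$$\rho(u+z)\le2\rho(u)+Lz^2.\tag{8}$$
Fix $u_0>0$ with $\rho(u_0)\ge1/2$. For large $R$ put $\eta=R^{-3}$. Let $\chi$ be a smooth even function with values in $[0,1]$, equal to zero for $|r|\le R-1$ and to one for $|r|\ge R$, with $|\chi'|\le2$. Set
$$\rho_1=\rho-\eta\chi,\qquad\pi=(1-\eta)\delta_0+\eta\delta_{1-\eta}.$$
Then $0\le\rho_1\le1$. We claim that for all $u$ and $v$,
$$(1-\eta)\rho_1(v)+\eta\rho_1\big(u+\eta(v-u)\big)-\rho_1(u)\le1-\eta+\eta^2 .$$

* If $|u|\ge u_0$, use $\rho_1(u)\ge1/2-\eta\ge\eta$.
* If $|v|\ge R$, use $\rho_1(v)\le1-\eta$.
* Otherwise $\rho_1(u)=\rho(u)$, and (8) gives $\rho_1(u+\eta(v-u))\le2\rho(u)+4L\eta^2R^2\le2\rho(u)+\eta$.

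This proves $\Omega_\pi(\rho_1)\le1-\eta+\eta^2$. On the other hand,
$$\int(1-\tau^2)\,\pi(d\tau)=1-\eta+2\eta^2-\eta^3 .$$
Passing from $\rho$ to $\rho_1$ changes $\kappa$ and the efficiency only by $O(e^{-R^2/4})$.

It remains to raise the efficiency. The odd function $r/\kappa-\psi(r)/E\psi^2(Z)$ is not identically zero, because $\rho$ is bounded. Choose a smooth, odd, compactly supported $\psi_2$ with
$$E\big[\psi_2(Z)\{Z/\kappa-\psi(Z)/E\psi^2(Z)\}\big]>0,$$
and let $\rho_2$ be a primitive of $2\psi_2$. The derivative of $s\mapsto\log\operatorname{eff}(\rho+s\rho_2)$ at zero is twice this expectation.

Put $\tilde\rho=\rho_1+\eta^3\rho_2$. For large $R$ its efficiency exceeds that of $\rho$. Its curvature constant is $\kappa+O(\eta^3)$, and $\Theta(\tilde\rho)\le1-\eta^2+O(\eta^3)$.

Finally, $G'>0$ for the monotone loss $\rho$. The perturbation changes $G$ by $O(\eta)$ uniformly, and changes $G'$ by $O(\eta)$ on $[1,2]$. So $\tilde\rho$ satisfies A1, and Theorem 3.1 gives $\gamma(\tilde\rho)<\gamma(\rho)$.

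**(ii)** First let $\rho$ be monotone with efficiency at least $1-\omega$, normalized so that $\kappa=1$. Then
$$E(\psi(Z)-Z)^2=1/\operatorname{eff}(\rho)-1\le\omega':=\omega/(1-\omega).$$
With $c^2=2\log(1/\omega')$, the Cauchy–Schwarz inequality gives
$$\gamma^2(\rho)=\operatorname{osc}\rho\ge2\int_0^c\psi\ge c^2-2\Big(\omega'\int_0^c\frac{dr}{\phi(r)}\Big)^{1/2}\ge c^2-4\sqrt c .$$
Therefore $\gamma_{\rm mon}^2(\omega)\ge(1-o(1))\,2\log(1/\omega)$.

For the other bound, fix a smooth even probability density $\varphi$ supported in $[-1,1]$. With $\varrho$ from Example 1, put
$$\rho_c=\big(c^2\varrho(\cdot/c)\big)*\varphi-\int z^2\varphi(z)\,dz .$$
Then $\rho_c(r)=r^2$ for $|r|\le c-1$, and $|\rho_c'|\le Cc^2$. By (4) and P2, $\|\rho_c\|_*\le\frac25c^2$. As $c\to\infty$ we have $\kappa\to1$ and
$$1-\operatorname{eff}(\rho_c)\le E(Z-\rho_c'(Z)/2)^2\le Cc^4e^{-(c-1)^2/2}.\tag{9}$$

We check A1 for large $c$. Uniformly on $1\le s\le\sqrt c$, the normal tail bound gives $G'(s)=E[Z\rho_c'(sZ)]=2s+o(1)>0$. Also $\rho_c(r)\ge\min(r^2,c^2/4)$. Hence $\inf_{s\ge\sqrt c}G(s)\to\infty$, while $G(1)\to1$. So A1 holds.

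Choose $c$ so that the right side of (9) equals $\omega$. Then $c^2\sim2\log(1/\omega)$, and Theorem 3.1 gives
$$\gamma_{\rm all}^2(\omega)\le\frac43\cdot\frac25\cdot\frac{c^2}{\kappa}=\Big(\frac8{15}+o(1)\Big)\,2\log(1/\omega).\qquad\square$$

### Proof of Theorem 3.3

Equivariance follows from the definition, so take $\sigma=1$. Define $0<q_-<q_+$ by
$$(1-\varepsilon)\Pr(|Z|\le q_-)+\varepsilon=\tfrac12=(1-\varepsilon)\Pr(|Z|\le q_+).$$
For every $Q$ and $\beta$,
$$q_-\sqrt{1+\|\beta\|^2}\le\operatorname{Med}(F_\beta)\le q_+\sqrt{1+\|\beta\|^2}.$$
Thus $q_-\le m\le q_+$, and the feasible set is nonempty and bounded uniformly in $Q$. It is closed because the lower median is lower semicontinuous. This proves existence and finite maximum bias.

As $\varepsilon\to0$, both $q_-$ and $q_+$ tend to $q_0$. Hence $\hat\sigma\to1$ uniformly in $Q$, and the unit ball becomes feasible.

The loss $\rho(\cdot/\hat\sigma)$ has the same $\Omega_\pi$ as $\rho$. Its model risk is $G(\sqrt{1+t^2}/\hat\sigma)$, where $G(s)=E\rho(sZ)$ is smooth and $G'(1)=2\kappa$. So A1 holds for this loss uniformly in $Q$, with curvature constant $\kappa+o(1)$. By (5) and Lemma 3.1, its unconstrained minimizers exist and have norm at most $(\gamma(\rho)+o(1))\sqrt\varepsilon$. They are feasible, so they coincide with the constrained minimizers. $\square$

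### Proof of Theorem 4.1

For even $\rho$, the criterion $S$ is multiplied by $|c|$ when the residuals are multiplied by $c$. The estimator is therefore scale equivariant, and we may take standard normal errors.

Let $b=b_*(\varepsilon)$, let $q$ attain the maximum in $K(b)=\bar\varepsilon$, and put
$$\Psi(t,s)=\nu_t(|r|>qs)=\Pr\big(|Z|>qs/\sqrt{1+t^2}\big).$$
The function $s\mapsto\Psi(b,s)-\Psi(0,s)$ attains its maximum $\bar\varepsilon$ at $s=1$. In particular, the densities of $\nu_b$ and $\nu_0$ agree at $q$. Set
$$\alpha=(1-\varepsilon)\Psi(b,1)=(1-\varepsilon)\Psi(0,1)+\varepsilon .$$

*Step 1: the loss.* For small $\Delta>0$ put $R=\Delta^{-1/4}$ and
$$\chi(r)=\mathbf 1(q-\Delta R<|r|\le q)-\mathbf 1(|r|>R).$$
Define
$$\Gamma=\{\Psi(b,1)-\Psi((1-\Delta)b,1)\}+\int\chi\,d(\nu_b-\nu_0).$$
The first term is at least a positive multiple of $\Delta$. Because the densities agree at $q$, the integral is $O(\Delta^2R^2)+O(e^{-cR^2})=o(\Delta)$. Fix $\Delta$ so small that $\Gamma>0$ and $\Delta R<q<R$. From now on, implied constants depend only on $\varepsilon$ and $\Delta$.

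For small $\eta>0$ let
$$\rho_1(r)=\mathbf 1(|r|>q)+\eta\chi(r),\qquad\pi=(1-\eta)\delta_0+\eta\delta_{1-\Delta}.$$
As $|r|$ grows, $\rho_1$ takes the values $0,\eta,1,1-\eta$. We claim that
$$(1-\eta)\rho_1(v)+\eta\rho_1\big((1-\Delta)u+\Delta v\big)-\rho_1(u)\le1-\eta+\eta^2 .$$

* If $|u|>q-\Delta R$, use $\rho_1(u)\ge\eta$.
* If $|v|>R$, use $\rho_1(v)=1-\eta$.
* Otherwise $|(1-\Delta)u+\Delta v|\le q$, so the middle term is at most $\eta^2$.

Let $\rho$ be the convolution of $\rho_1$ with a smooth even probability density supported in $[-\eta^2,\eta^2]$. Then $0\le\rho\le1$ and
$$\Omega_\pi(\rho)\le1-\eta+\eta^2.\tag{10}$$
The functions $\rho$ and $\rho_1$ differ on a set of measure $O(\eta^2)$. Hence, uniformly in $t\ge0$ and $0<s\le2$,
$$g(t,s):=\int\rho(r/s)\,\nu_t(dr)=\Psi(t,s)+\eta\int\chi(r/s)\,\nu_t(dr)+O(\eta^2).\tag{11}$$

*Step 2: localization.* Fix $Q$. Call $(\beta,s)$ feasible if $0<s\le2$ and $\int\rho(r/s)F_\beta(dr)\le\alpha$. By (11), the pair $(0,1+C\eta)$ is feasible for a suitable constant $C$.

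Every feasible pair satisfies $(1-\varepsilon)g(\|\beta\|,s)\le\alpha$. By (11), this implies
$$\sqrt{1+\|\beta\|^2}\,/s\le\sqrt{1+b^2}+O(\eta).\tag{12}$$
The feasible set is therefore compact, and $S(F_\beta)$ attains its minimum.

Let $\beta$ be a minimizer, and put $t=\|\beta\|$ and $s=S(F_\beta)\le1+C\eta$. No $\beta'$ has $\int\rho(r/s)F_{\beta'}(dr)<\alpha$, since by continuity it would have a smaller scale. So $\beta$ also minimizes the additive criterion with loss $\rho(\cdot/s)$. Lemma 3.1 and (10) give
$$(1-\eta)\{g(t,s)-g(0,s)\}+\eta\{g(t,s)-g((1-\Delta)t,s)\}\le\bar\varepsilon(1-\eta+\eta^2).\tag{13}$$

*Step 3: the contradiction.* Suppose that $t\ge b-\eta^2$. Then (12) and $s\le1+C\eta$ force $s=1+O(\eta)$ and $t=b+O(\eta)$. The function $\Psi$ increases in $t$, and $s=1$ is a stationary point of $\Psi(b,s)-\Psi(0,s)$. Hence
$$\Psi(t,s)-\Psi(0,s)\ge\bar\varepsilon-O(\eta^2).$$
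By (11), the left side of (13) is then at least $(1-\eta)\bar\varepsilon+\eta\Gamma-O(\eta^2)$. This contradicts (13) once $\eta$ is small, and the choice of $\eta$ does not depend on $Q$ or $p$. Therefore $B_S(\varepsilon)\le b-\eta^2$. $\square$

### Proof of Theorem 4.2

Constants depend only on $f$. Let $\phi_s$ be the $N(0,s)$ density. By the heat equation, $\nu_b-\nu_t$ has density
$$\frac12\int_{t^2}^{b^2}f''*\phi_s\,ds.\tag{14}$$

**Monotone criteria.** By (14), $K(b)\le Cb^2$. Proposition 2.1 then gives a lower bound of order $\sqrt\varepsilon$.

For the upper bound take $\rho_0(r)=1-e^{-r^2/2}$ and $G_0(s)=\int\rho_0\,d\nu_{\sqrt s}$. Each $f*\phi_s$ is symmetric and unimodal, so
$$G_0'(s)=-\frac12\int\rho_0'(r)\,(f*\phi_s)'(r)\,dr>0\qquad(s\ge0).$$
Thus A1 holds, and Theorem 3.1 gives $B_{\rho_0}(\varepsilon)=O(\sqrt\varepsilon)$.

**Lower bound for all criteria.** We use the telescoping decomposition familiar from Hardy spaces [3]. Let $D$ be integrable with integral zero, and let $I_j=2^jI_0$ for $j\ge0$. Put $A_0=I_0$, $A_j=I_j\setminus I_{j-1}$ and $M_j=\int_{I_j}D$. Omitting the term with index $-1$, we have
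$$D=\sum_{j\ge0}\big(D\mathbf 1_{A_j}+M_{j-1}V_{I_{j-1}}-M_jV_{I_j}\big)$$
in $L^1$, because $M_j\to0$. The $j$th term vanishes off $I_j$ and has integral zero. It is at most $\lambda_jV_{I_j}$ whenever
$$\lambda_j\ge|I_j|\sup_{A_j}D^++2|M_{j-1}|+|M_j|.\tag{15}$$

Let $0\le t\le b\le1/2$. For each convex kink put
$$D_i=\frac{a_i}2\int_{t^2}^{b^2}\big\{\phi_s(\cdot-z_i)-V_{[z_i-1,z_i+1]}\big\}\,ds,$$
and let $D_0$ be (14) minus the sum of these functions. All of them have integral zero. The following bounds are uniform in $t$.

For $s\le1$ we have $|h*\phi_s|(r)\le C/(1+r^2)$, and the concave kinks contribute only negative terms to $D_0$. Therefore
$$D_0(r)\le\frac{Cb^2}{1+r^2},\qquad\int_{|r|>R}|D_0|\le\frac{Cb^2}{R}\quad(R\ge1).$$
With $I_0=[-1,1]$, condition (15) holds for $\lambda_j=Cb^22^{-j}$. These numbers sum to $O(b^2)$.

For a convex kink take $I_0=[z_i-b,z_i+b]$. Since
$$D_i(r)\le Cb\,e^{-(r-z_i)^2/(2b^2)},$$
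the first term of (15) is at most $Cb^22^{-j}$. Always $|M_j|\le Cb^2$. If $2^jb\ge1$, only a normal tail lies outside $I_j$, and $|M_j|\le Cb^22^{-j}$. There are $O(\log(1/b))$ indices with $2^jb<1$, so the $\lambda_j$ can be chosen with sum $O(b^2\log(1/b))$.

Pool these finitely many families of intervals. Lemma 4.1 applies if $Cb^2\le\varepsilon$ when there is no convex kink, and if $Cb^2\log(1/b)\le\varepsilon$ otherwise. This gives both lower bounds.

**Upper bound with a convex kink.** Let $z$ be a convex kink with coefficient $a>0$. By A2, $z\ne0$, and $-z$ is also a convex kink. Fix $d\in(0,1)$ smaller than half the distance from $z$ to any other $z_i$. With $\ell=\varepsilon^{1/4}$, put
$$\rho_1(r)=\log_+\frac{d}{\max(|r-z|,\ell)},\qquad\rho(r)=A\rho_0(r)+\rho_1(r)+\rho_1(-r),$$
where the constant $A$ is chosen below. We have $\int\rho_1\le2$. By P2 and P3, $\|\rho\|_*\le A+4$, although $\operatorname{osc}\rho$ is of order $\log(1/\varepsilon)$.

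Let $G(s)=\int\rho\,d\nu_{\sqrt s}$. By (14) and symmetry,
$$G'(s)=AG_0'(s)+\int(\rho_1*\phi_s)\,df''.$$
In the integral, $h$ contributes $O(1)$ because it is bounded. The other kinks contribute $O(1)$ because they are at distance at least $d$ from the support of $\rho_1$. The kink at $z$ contributes $aE\rho_1(z+\sqrt sZ)$. Since $E\big|\log|Z|\big|<\infty$, we obtain
$$G'(s)=AG_0'(s)+a\log\frac1{\max(\sqrt s,\ell)}+O(1),\qquad0<s\le1,\tag{16}$$
where the $O(1)$ does not depend on $A$ or $\varepsilon$.

By (16) there is a fixed $s_0>0$ such that $G'>0$ on $(0,s_0]$ for all small $\varepsilon$. Choose $A$ with
$$A\{G_0(s_0)-G_0(0)\}\ge1+4\sup f .$$
Then $G(s)-G(0)\ge1$ for $s\ge s_0$. Since $G_0'$ is bounded, (16) also gives
$$G'(s)=\frac a4\log\frac1\varepsilon+O(1),\qquad0<s\le\sqrt\varepsilon .$$

Consequently, for small $\varepsilon$, we have $G(s)-G(0)\ge\sqrt\varepsilon$ whenever $s\ge\sqrt\varepsilon$. This exceeds $\bar\varepsilon\operatorname{osc}\rho$. By (5), minimizers exist and have norm $b$ with $b^2\le\sqrt\varepsilon$. Lemma 3.1 with $\pi=\pi_0$, together with (2), now yields
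$$\frac34b^2\Big\{\frac a4\log\frac1\varepsilon-O(1)\Big\}\le\bar\varepsilon\,(A+4).$$
Hence $B_\rho(\varepsilon)=O\big(\sqrt{\varepsilon/\log(1/\varepsilon)}\big)$. $\square$

The facts on symmetric unimodal densities used above, that a shift lowers the mass of a centered interval and that convolution preserves the class, can be found in [7].
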